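# SUMS OF SQUARES FOR BI-QUADRATIC OPTIMIZATION WITH FEW PRODUCT TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a bi-quadratic form over two Euclidean unit spheres by sums of squares certificates with multiplier $\|x\|^{2N}$. We determine how exactness depends on the number $k$ of products of a quadratic form in $x$ and a quadratic form in $y$ that make up the objective. For $k=1$, no multiplier is needed. For $k=2$, some finite $N$ is exact, in all dimensions and with no assumption on the minimizers. However, no single $N$ works for all such problems: the worst-case error has order $N^{-2}$ already in dimension $3\times 3$. For $k=3$, one fixed problem of dimension $4\times3$ has error of order $N^{-2}$ at every level. Both lower bounds come from an explicit positive bi-quadratic form which is a sum of three products and is not a sum of squares. Three is the least possible number.

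**Keywords.** Bi-quadratic optimization; Sums of squares; Finite convergence; Operator Schmidt rank.

**2020 Mathematics Subject Classification.** 90C22, 90C23, 14P10.

## 1. Introduction

Sums of squares (s.o.s) are a standard source of lower bounds in polynomial optimization. This paper concerns the bi-quadratic problem

$$\lambda_*(B):=\min\{B(x,y) \mid x\in\mathbb R^m,\ y\in\mathbb R^n,\ \|x\|=\|y\|=1\}, \tag{1.1}$$

where $B$ is a real form, quadratic in each of $x$ and $y$, and the norms are Euclidean. In his study of bi-form optimization, Hu [9] starts from a decomposition

$$B(x,y)=\sum_{i=1}^k p_i(x)\,q_i(y) \tag{1.2}$$

into products of forms, which in our case are quadratic. We call the least possible $k$ the *length* of $B$. The certificates in [9] and [11] lead to the semidefinite bounds

$$\lambda_N(B):=\max\big\{\lambda \mid \|x\|^{2N}\big(B(x,y)-\lambda\|x\|^2\|y\|^2\big)\text{ is s.o.s}\big\}. \tag{1.3}$$

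By [9, Theorem 3.7], which builds on [11], every $\lambda<\lambda_*$ is certified for some $N$. By [9, Theorem 3.11], $\lambda_0=\lambda_*$ when $m=2$.

The first result needs strict positivity, so it never applies at $\lambda_*$. In the second, every form has length at most three. This suggests asking how far the two results extend when the length is small and the dimensions are arbitrary. The closest earlier results are the following.

- Nonnegative bi-quadratic forms are s.o.s when $\min\{m,n\}\le2$ [2]. Further classes appear in [17]. Choi's $3\times3$ counterexample [4] has length six. The shortest counterexamples known to us have length four. They arise from Woronowicz's indecomposable maps on $2\times 2$ complex matrices [16] by separating real and imaginary parts.
- In quantum information, the length is called the operator Schmidt rank. States of operator Schmidt rank two are separable [3, 6].
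- Lasserre's hierarchy converges finitely under nondegeneracy conditions at the minimizers [12]. Without such conditions, every nonnegative ternary form becomes s.o.s after multiplication by a power of $\|x\|^2$ [15]. This fails in four variables; see [13].
- Let $\|B\|$ be the maximum of $|B|$ on the two spheres. Fang and Fawzi [8, Theorem 2] give, after homogenization, an absolute constant $C$ such that
$$\lambda_*(B)-\lambda_N(B)\le C\|B\|\,m^2/N^2\qquad (N\ge Cm). \tag{1.4}$$

We answer the question for problem (1.1) and the bounds (1.3). Below, $c>0$ is an absolute constant.

- If $k=1$, then $\lambda_0=\lambda_*$; this is elementary. If $k=2$, then $\lambda_N=\lambda_*$ for some $N$ depending on $B$, for all $m$ and $n$ (Corollary 3.2).
- For every $N$, there is a form with $k=2$, $m=n=3$ and $\|B\|\le1$ such that $\lambda_*-\lambda_N\ge c/(N+1)^2$ (Theorem 4.3).
- There is one form with $k=3$, $m=4$ and $n=3$ such that $\lambda_*-\lambda_N\ge c/(N+1)^2$ for all $N$ (Theorem 4.4).

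Thus finite convergence holds for all forms of length at most $k$ exactly when $k\le2$. Moreover, the exponent in (1.4) cannot be improved even within a class in which every problem is solved at a finite level.

Section 2 collects the tools. Section 3 proves finite convergence, and Section 4 gives the example and the lower bounds. Section 5 lists two open questions.

## 2. Preliminaries

We write $P_i$ and $Q_i$ for the symmetric matrices of $p_i$ and $q_i$. A form of bidegree $(2d,2)$ is s.o.s exactly when it equals $\|V(x)y\|^2$ for a matrix $V$ of forms of degree $d$. These forms make up a closed convex cone. The feasible set in (1.3) contains the least eigenvalue of $\sum_iP_i\otimes Q_i$, so it is a half-line $(-\infty,\lambda_N]$. Also, $\lambda_N\le\lambda_{N+1}\le\lambda_*$.

### 2.1. Forms of length two

The following argument is the one used for states in [6].

**Lemma 2.1.** *A nonnegative bi-quadratic form of length at most two is s.o.s.*

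*Proof.* If $p(x)q(y)$ is nonzero and nonnegative, then $p$ and $q$ are semidefinite of the same sign. For length two, the values of $(p_1,p_2)$ span $\mathbb R^2$, and so do those of $(q_1,q_2)$. The closed convex cone generated by the former has the latter in its dual. It is therefore pointed and two-dimensional, and a change of basis makes it the nonnegative quadrant. All four quadratic forms are then nonnegative, hence s.o.s. □

### 2.2. Matrices depending on one parameter

We use two classical results.

**Theorem 2.2** ([5, Theorem 7.1]). *Let $G$ be a real symmetric matrix of binary forms of degree $2d$ which is positive semidefinite at every real point. Then $G=U^TU$ for a real matrix $U$ of binary forms of degree $d$. In particular, nonnegative bi-quadratic forms with $m=2$ or $n=2$ are s.o.s.*

**Theorem 2.3** (Rellich; see [10, Chapter II, §6]). *A real symmetric matrix $A(\theta)$ depending analytically on $\theta\in\mathbb R$ has analytic orthonormal eigenvectors $x_j(\theta)$ with analytic eigenvalues $h_j(\theta)$. They satisfy $h_j'=x_j^TA'x_j$.*

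## 3. A Positivstellensatz for Forms with Three Terms

The main result of this section allows arbitrary zeros.

**Theorem 3.1.** *Let $F(x,y)=\sum_{i=0}^2p_i(x)q_i(y)$ be a nonnegative bi-quadratic form, and suppose that $p_0$ is positive definite. Then $p_0^NF$ is s.o.s for some $N$.*

**Corollary 3.2.** *If $B$ has length at most one, then $\lambda_0(B)=\lambda_*(B)$. If $B$ has length at most two, then $\lambda_N(B)=\lambda_*(B)$ for some $N$.*

*Proof.* Apply Lemma 2.1 and Theorem 3.1, respectively, to $B-\lambda_*\|x\|^2\|y\|^2$. □

To prove Theorem 3.1, we may assume that $P_0=I$. By Lemma 2.1, we may also assume that $p_0,p_1,p_2$ are linearly independent. Put $p=(p_0,p_1,p_2)$, and for $\ell,u\in\mathbb R^3$ put

$$P(\ell)=\sum_i\ell_iP_i,\qquad Q(u)=\sum_iu_iQ_i.$$

Then $F=y^TQ(p(x))y$. Define

$$W=\operatorname{conv}\{(p_1(x),p_2(x))\mid \|x\|=1\},\qquad Z=\{w\in W\mid\det Q(1,w)=0\}.$$

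The set $W$ is compact and has interior points. Let $\mathcal C$ be the cone over $\{1\}\times W$. Then $Q\succeq0$ on $\mathcal C$, and the dual cone is $\mathcal C^*=\{\ell\mid P(\ell)\succeq0\}$.

### 3.1. A certificate with one parameter

In this subsection we assume in addition that

$$Q_2=I\quad\text{and}\quad Z\text{ is finite}. \tag{3.1}$$

Let $J=[a_-,a_+]$ be the projection of $W$ to its first coordinate. Set

$$\phi(a)=\min\{c\mid(a,c)\in W\},\quad \chi(\beta)=\lambda_{\max}(\beta P_1-P_2),\quad \psi(a)=\lambda_{\max}(-Q_0-aQ_1),$$

with $\phi=+\infty$ outside $J$. The functions $\phi$ and $\chi$ are convex conjugates, so

$$\phi(a)=\sup_\beta\,\big(a\beta-\chi(\beta)\big). \tag{3.2}$$

Since $Q(1,a,c)=Q_0+aQ_1+cI$, we have $\psi\le\phi$. Equality holds exactly at the first coordinates of the points of $Z$. We call these finitely many numbers *contact points*.

For $a\in\mathbb R$ and a symmetric $n\times n$ matrix $M$, define

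$$G(a,M)=P_2\otimes I+I\otimes(Q_0+aQ_1)-(P_1-aI)\otimes M.$$

The matrix $M$ acts as a Lagrange multiplier. For every $M$ and every $x\neq0$,

$$F(x,y)=(x\otimes y)^T\,G\big(p_1(x)/p_0(x),M\big)\,(x\otimes y). \tag{3.3}$$

We seek a polynomial $M(a)$ which makes $G$ positive semidefinite on $J$. The first step is local.

**Lemma 3.3.** *Assume (3.1). Near every $a_0\in J$ there is a smooth symmetric matrix function $M(a)$ such that*

$$G(a,M(a))\succeq\eta\,(a-a_0)^{2r}I$$

*for some $\eta>0$ and some integer $r\ge0$. If $a_0$ is not a contact point, one can take $r=0$.*

*Proof.* The least eigenvalue of $G(a,\beta I)$ is $a\beta-\chi(\beta)-\psi(a)$. If $a_0$ is not a contact point, (3.2) shows that a constant $M=\beta I$ works.

Now let $(a_0,c_0)\in Z$. Replace $a,P_1,P_2,Q_0$ by

$$a-a_0,\qquad P_1-a_0I,\qquad P_2-c_0I,\qquad Q_0+a_0Q_1+c_0I.$$

This leaves $G$ unchanged, so we may assume that $a_0=c_0=0$. Then $Q_0\succeq0$ has a nonzero kernel $Y$.

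For a unit vector $y\in Y$, put $\beta_y=-y^TQ_1y$. The function $y^TQ(1,a,c)y=c-\beta_ya$ is nonnegative on $W$. Its zero set in $W$ is a convex subset of $Z$, so it consists of the origin alone. Hence $\chi(\beta_y)=0$, and $p_1$ vanishes on the kernel $X$ of $R:=P_2-\beta_yP_1\succeq0$.

If $P_1X=0$, then $X$ is a common kernel of $P_1$ and $P_2$, and $\chi$ vanishes near $\beta_y$. Otherwise, take a unit vector $x\in X$ with $\tilde x=P_1x\ne0$. The quadratic form of $sP_1-R$ at $x+\tau s\tilde x$ equals

$$s^2\big(2\tau\|\tilde x\|^2-\tau^2\tilde x^TR\tilde x\big)+O(s^3).$$

Fixing a small $\tau>0$, we obtain $\alpha>0$ such that

$$\chi(\beta)\ge\alpha(\beta-\beta_y)^2\quad\text{near }\beta_y. \tag{3.4}$$

There are therefore two cases.

*Case 1: $\chi$ vanishes near $\beta_y$ for every unit $y\in Y$.* Let $M_0$ be block diagonal with respect to $Y\oplus Y^\perp$. Its first block is the compression of $-Q_1$ to $Y$, and its second block is $\beta_yI$ for one unit $y\in Y$. Every eigenvalue of $M_0$ is one of the numbers $\beta_y$.

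Put $M(a)=M_0+\gamma aI$, with $\gamma$ to be chosen. For small $a$, the function $\chi$ vanishes on the spectrum of $M(a)$. Thus $P_2\otimes I-P_1\otimes M(a)\succeq0$, and

$$G(a,M(a))\succeq I\otimes\big(Q_0+a(Q_1+M_0)+\gamma a^2I\big).$$

The compression of $Q_1+M_0$ to $Y$ is zero, and $Q_0$ is positive definite on $Y^\perp$. A Schur complement gives $Q_0+a(Q_1+M_0)\succeq-\gamma_0a^2I$ for some $\gamma_0$ and all small $a$. Take $\gamma=\gamma_0+1$.

*Case 2: (3.4) holds for some unit $y\in Y$.* By convexity, $\chi$ has only one zero, so $\beta_y$ is independent of $y$. Replacing $P_2,Q_1,M$ by $P_2-\beta_yP_1$, $Q_1+\beta_yI$, $M-\beta_yI$ leaves $G$ unchanged. We may therefore assume that $\beta_y=0$. Now $p_1$ vanishes on $\ker P_2$, and $q_1$ vanishes on $\ker Q_0$.

Let $\chi_j(\beta)$ and $\psi_i(a)$ be the analytic eigenvalues of $\beta P_1-P_2$ and $-Q_0-aQ_1$. All are nonpositive at $0$. By Theorem 2.3, those which vanish at $0$ also have derivative zero there.

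Number them so that $\chi_1=\chi$ on a right neighborhood of $0$. Then $\chi_1''(0)\ge2\alpha$. Hence $\chi_1'$ has a local analytic inverse $b(a)$, with $b(0)=0$ and $b'(0)>0$. We take $M(a)=b(a)I$. The eigenvalues of $G(a,M(a))$ are

$$H_{ij}(a)=h_{ij}(a,b(a)),\qquad\text{where } h_{ij}(a,\beta)=a\beta-\chi_j(\beta)-\psi_i(a).$$

For small $a>0$, the supremum in (3.2) is attained at $b(a)$. Consequently,

$$H_{ij}(a)=\big(\phi(a)-\psi_i(a)\big)+(\chi_1-\chi_j)(b(a)). \tag{3.5}$$

The first summand is positive because contact points are isolated. The second is nonnegative. So the Taylor series of $H_{ij}$ starts with a positive multiple of some power $a^\mu$. It remains to prove that $\mu$ is even.

Suppose that $\mu$ is odd. Then $\chi_j(0)=\psi_i(0)=0$, which gives $H_{ij}=O(a^2)$ and $\mu\ge3$. By (3.5), the analytic function $\chi_1-\chi_j$ is $O(\beta^\mu)$. Hence

$$\chi_j''(0)\ge2\alpha,\qquad a-\chi_j'(b(a))=O(a^{\mu-1}).$$

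Choose a compact interval $\mathcal U$, with $0$ in its interior, on which $\chi_j''\ge\alpha$ and (3.4) holds. For small $|a|$, strong concavity gives

$$\max_{\beta\in\mathcal U}h_{ij}(a,\beta)\le H_{ij}(a)+\frac{(a-\chi_j'(b(a)))^2}{2\alpha}=H_{ij}(a)+O(a^{2\mu-2}).$$

Since $2\mu-2>\mu$, this is negative for small $a<0$.

On the other hand, for small $|a|$ the concave function $a\beta-\chi(\beta)$ vanishes at $0$ and is negative at both ends of $\mathcal U$. It thus attains its supremum $\phi(a)$ in $\mathcal U$. At that point $h_{ij}\ge\phi(a)-\psi(a)\ge0$, a contradiction. □

**Proposition 3.4.** *Theorem 3.1 holds under assumption (3.1).*

*Proof.* Cover $J$ by finitely many neighborhoods from Lemma 3.3, so that each contact point lies only in its own neighborhood. Since $G$ is affine in $M$, a smooth partition of unity gives a smooth symmetric $\widetilde M$ such that

$$G(a,\widetilde M(a))\succeq\eta\,\omega(a)I\quad(a\in J),\qquad \omega(a)=\prod_i(a-a_i)^{2r}.$$

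Here the $a_i$ are the contact points, $\eta>0$, and $r$ is sufficiently large.

By Hermite interpolation, $\widetilde M=T+\omega S$ with $T$ polynomial and $S$ continuous, both symmetric. Replace $S$ by a sufficiently close uniform polynomial approximation on $J$. We obtain a polynomial $M(a)$ for which $\Gamma(a):=G(a,M(a))\succeq0$ on $J$.

Let $N\ge\deg\Gamma$. The homogeneous matrix polynomial

$$\widehat\Gamma(u,v)=(u+v)^N\,\Gamma\Big(\frac{a_+u+a_-v}{u+v}\Big)$$

is positive semidefinite for $u,v\ge0$. Apply Theorem 2.2 to $\widehat\Gamma(\xi^2,\zeta^2)$ and average over the signs of $\xi$ and $\zeta$. This gives polynomial matrices $U_{ij}$ with

$$\widehat\Gamma(u,v)=\sum_{i,j\in\{0,1\}}u^iv^j\,U_{ij}(u,v)^TU_{ij}(u,v).$$

Substitute the quadratic forms

$$u=\frac{p_1-a_-p_0}{a_+-a_-},\qquad v=\frac{a_+p_0-p_1}{a_+-a_-}.$$

Both are nonnegative, hence s.o.s. They satisfy $u+v=p_0$ and $a_+u+a_-v=p_1$. By (3.3),

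$$p_0^NF=\sum_{i,j\in\{0,1\}}u^iv^j\,\|U_{ij}(u,v)(x\otimes y)\|^2,$$

which is s.o.s. □

### 3.2. The general case

We now drop (3.1). The next lemma treats infinite sets $Z$.

**Lemma 3.5.** *If $Z$ is infinite and consists of extreme points of $W$, then $W$ is an elliptic disk and $F$ is s.o.s.*

*Proof.* Put $\nu(\theta)=(\cos\theta,\sin\theta)$. Apply Theorem 2.3 to $\cos\theta\,P_1+\sin\theta\,P_2$, and set

$$w_j(\theta)=\big(p_1(x_j(\theta)),p_2(x_j(\theta))\big)\in W.$$

Then $\langle\nu,w_j\rangle=h_j$ and $\langle\nu',w_j\rangle=h_j'$, so $\langle\nu,w_j'\rangle=0$.

The compact set $\bigcup_jw_j([0,2\pi])$ has the same support function as $W$. It therefore contains all extreme points of $W$. Since $Z$ is infinite, analyticity shows that one curve, say $w_1$, is nonconstant and satisfies $\det Q(1,w_1)\equiv0$.

Put $\ell^j(\theta)=(h_j(\theta),-\nu(\theta))\in\mathbb R^3$, so that $\det P(\ell^j)\equiv0$. Choose a real irreducible factor $f$ of $\det P$ with $f(\ell^1)\equiv0$. Let $d=\deg f$ and $\mathcal J=\{j\mid f(\ell^j)\equiv0\}$. Since $P_0=I$, we have $f(1,0,0)\ne0$.

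The independent vectors $\ell^j$ and $(\ell^j)'$ are orthogonal to $(1,w_j)$. For $j\in\mathcal J$, Euler's identity and the chain rule show that they are also orthogonal to $\nabla f(\ell^j)$. Hence

$$\nabla f(\ell^j)=\partial_0f(\ell^j)\,(1,w_j)\qquad(j\in\mathcal J). \tag{3.6}$$

As $w_1$ is nonconstant, $d\ge2$. The forms $f$ and $\det Q(\nabla f)$ have infinitely many common projective zeros $\ell^1(\theta)$. By Bézout's theorem, $f$ divides $\det Q(\nabla f)$.

For $\theta$ outside a discrete set, $f(\,\cdot\,,-\nu(\theta))$ has $d$ simple roots, and they are the values $h_j(\theta)$ with $j\in\mathcal J$. So (3.6) and continuity show that all curves $w_j$ with $j\in\mathcal J$ lie in $Z\subset\partial W$. None is constant. Otherwise $f$ would share infinitely many projective zeros with a linear form, contrary to irreducibility and $d\ge2$.

Whenever $j\in\mathcal J$ and $w_j'(\theta)\ne0$, a supporting line of $W$ at $w_j(\theta)$ has direction $w_j'(\theta)$. Its normal is thus $\pm\nu(\theta)$, so $h_j(\theta)$ is the largest or the smallest eigenvalue. It follows that $d=2$ and that the two roots are the extreme eigenvalues. This holds for generic $\theta$, and then for all $\theta$ by continuity.

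By the quadratic formula, the support function of $W$ is a linear form plus the square root of a quadratic form. The latter is positive definite because $W$ has positive width in every direction. Hence $W$ is an elliptic disk.

We can now identify $\mathcal C$ linearly with the cone of positive semidefinite $2\times2$ matrices. By Theorem 2.2, $p(x)=\sum_rv_r(x)v_r(x)^T$ with linear maps $v_r:\mathbb R^m\to\mathbb R^2$. The same theorem shows that $y^TQ(vv^T)y$ is s.o.s in $(v,y)$. Substituting $v=v_r(x)$ and summing gives $F$. □

Call $\ell\in\mathbb R^3$ *admissible* if $P(\ell)\succ0$ and $\langle\ell,e\rangle=0$ for some $e$ with $Q(e)\succ0$.

**Lemma 3.6.** *If $Z$ is finite, then $(1,0,0)$ is a finite sum of admissible vectors.*

*Proof.* Let $\mathcal D=\{e\mid Q(e)\succ0\}$, an open convex cone, and let $u\notin\mathcal C$. Choose $u^0\in\operatorname{int}\mathcal C$ outside $\mathbb Ru$ and outside the finitely many subspaces $\operatorname{span}\{u,(1,z)\}$, $z\in Z$. The segment from $u^0$ to $u$ crosses $\partial\mathcal C$ at a nonzero point $u^1$ which lies on no ray over $Z$. Thus $u^1\in\mathcal D$.

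Take a nonzero $\ell\in\mathcal C^*$ orthogonal to $u^1$. Then $\langle\ell,u\rangle<0$, and $\langle\ell,\cdot\rangle$ takes both signs on $\mathcal D$. For small $\eta>0$, the vector $\ell+(\eta,0,0)$ keeps these properties and is admissible.

Every $u\notin\mathcal C$ therefore has a negative inner product with an admissible vector. By the bipolar theorem, the convex cone generated by the admissible vectors has closure $\mathcal C^*$. It consequently contains the interior point $(1,0,0)$ of $\mathcal C^*$. □

*Proof of Theorem 3.1.* We use induction on $n$, the case $n=0$ being trivial.

Suppose first that some $w\in Z$ is the midpoint of a nondegenerate segment in $W$. Take $0\ne v\in\ker Q(1,w)$. Positive semidefiniteness implies that $Q(u)v=0$ on the plane in $\mathbb R^3$ spanned by the lifted segment. Hence $Q(u)v=\langle\ell,u\rangle\tilde v$ for fixed $\ell\ne0$ and $\tilde v$.

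If $\langle v,\tilde v\rangle=0$, then $v^TQ(u)v=0$ on $\mathcal C$, which forces $\tilde v=0$. So in all cases $\mathbb Rv$ has a complement contained in $\tilde v^\perp$. In adapted coordinates,

$$F=h(x)y_1^2+F'(x,y_2,\dots,y_n).$$

Here $h$ is a nonnegative quadratic form, and the induction hypothesis applies to $F'$.

We may thus assume that $Z$ consists of extreme points. By Lemma 3.5, we may also assume that $Z$ is finite. Let $\ell$ be admissible, with corresponding vector $e$. Choose coordinates on $\mathbb R^3$ in which $\langle\ell,\cdot\rangle$ is the first coordinate and $e=(0,0,1)$. After linear changes of $x$ and $y$, we have $P_0=I$ and $Q_2=I$. The matrix $Q$ is still singular on only finitely many rays of $\mathcal C$, so (3.1) holds. By Proposition 3.4, $\langle\ell,p\rangle^NF$ is s.o.s for some $N$.

By Lemma 3.6, the original form $p_0$ is therefore a sum $g_1+\dots+g_r$ of positive definite quadratic forms such that all $g_i^NF$ are s.o.s for a common $N$. Each term in the expansion of $(g_1+\dots+g_r)^{rN}F$ is a product of some $g_i^NF$ and an s.o.s form. Hence $p_0^{rN}F$ is s.o.s. □

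## 4. Lower Bounds for Forms of Length Two and Three

We first show that the multiplier in Theorem 3.1 is needed. The obstruction is that of positive semidefinite completion on a cycle [1]. For $\varepsilon>0$ and $x,y\in\mathbb R^3$, define

$$E(x,y)=x_1^2\,q_1(y)+(x_2^2-2\varepsilon x_1x_3)\,q_2(y)+(x_3^2-2\varepsilon x_1x_2)\,q_3(y), \tag{4.1}$$

where

$$q_i(y)=y_i^2+\varepsilon(y_j-y_l)^2+6\varepsilon^2\|y\|^2,\qquad\{i,j,l\}=\{1,2,3\}.$$

**Theorem 4.1.** *If $0<\varepsilon<1/144$, then $E(x,y)>0$ for all nonzero $x$ and $y$, and $E$ is not s.o.s. Hence the least length of a nonnegative bi-quadratic form which is not s.o.s is three.*

*Proof.* Put $d_i=x_iy_i$ and

$$(z_1,\dots,z_6)=(x_2y_1,\ x_2y_3,\ x_1y_3,\ x_1y_2,\ x_3y_2,\ x_3y_1).$$

Read the indices of $d$ modulo $3$ and those of $z$ modulo $6$. Then $z_iz_{i+2}=d_iz_{i+1}$. Expanding (4.1) gives

$$E=\sum_{i=1}^3d_i^2+\varepsilon E_1+\varepsilon^2E_2+6\varepsilon^2\big(\|x\|^2-2\varepsilon x_1(x_2+x_3)\big)\|y\|^2,$$

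where

$$E_1=\sum_{i=1}^6z_i^2-2\sum_{i=1}^5z_iz_{i+1},\qquad E_2=-2x_1x_3(y_1-y_3)^2-2x_1x_2(y_1-y_2)^2.$$

Let $\|x\|=\|y\|=1$. Expanding $\big(\sum_i(-1)^i|z_i|\big)^2\ge0$, we obtain

$$E_1\ge\sum_{i=1}^6z_i^2-2\sum_{i=1}^6|z_iz_{i+1}|\ge-2\sum_{i=1}^6|z_iz_{i+2}|=-2\sum_{i=1}^6|d_iz_{i+1}|.$$

Since $2\varepsilon|d_iz_{i+1}|\le\frac12d_i^2+2\varepsilon^2z_{i+1}^2$, it follows that $\sum_{i=1}^3d_i^2+\varepsilon E_1\ge-2\varepsilon^2$. Also,

$$E_2\ge-(y_1-y_3)^2-(y_1-y_2)^2\ge-3.$$

Therefore $E\ge-5\varepsilon^2+6\varepsilon^2(1-2\varepsilon)>0$.

Suppose that $E$ is a sum of squares of bilinear forms. Let $v_i$ be the vector of coefficients of $z_i$ in these forms. Each monomial $z_i^2$ or $z_iz_{i+1}$ has only one factorization into bilinear monomials. Comparing coefficients gives

$$\|v_i\|^2=\varepsilon+6\varepsilon^2,\qquad\langle v_i,v_{i+1}\rangle\le-\varepsilon\quad(1\le i\le5),\qquad\langle v_6,v_1\rangle=0.$$

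Thus $\|v_i+v_{i+1}\|^2\le12\varepsilon^2$ for $1\le i\le5$. Since $v_1+v_6=\sum_{i=1}^5(-1)^{i+1}(v_i+v_{i+1})$, the triangle inequality yields

$$2\varepsilon+12\varepsilon^2=\|v_1+v_6\|^2\le300\varepsilon^2.$$

This contradicts $\varepsilon<1/144$. The last assertion follows from Lemma 2.1. □

From now on, $\varepsilon=1/200$. The next lemma is a quantitative version of Reznick's scaling argument [14]. Write $x=(x_1,x')$ and $g_\delta(x)=x_1^2+\delta^2\|x'\|^2$.

**Lemma 4.2.** *Let $F$ be a bi-quadratic form which is not s.o.s. There is $\gamma\in(0,1/2]$ such that, for every $N\ge0$ and $\delta=\gamma/(N+1)$, the form*

$$g_\delta^N\,\big(F+\gamma g_\delta\|y\|^2\big) \tag{4.2}$$

*is not s.o.s.*

*Proof.* Suppose that (4.2) equals $\|V(x)y\|^2$ for some $\gamma\in(0,1/2]$ and some $N$. Put $A=(\|F\|+1)^{1/2}$. Fix $x'$ with $\|x'\|\le1$ and real unit vectors $u,y$. The polynomial $f(\tau)=u^TV(1,\tau x')y$ has degree at most $N+1$. For real $\tau$, it satisfies

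$$|f(\tau)|\le A\,\big|(1-\mathrm i\tau)(1-\mathrm i\delta\tau)^N\big|.$$

The polynomial on the right has degree $N+1$ and no zeros in the closed upper half-plane. By the maximum principle, the inequality holds throughout that half-plane. Since $f$ has real coefficients, on the whole circle $|\tau|=1/\gamma$ we have

$$|f(\tau)|\le A\Big(1+\frac1\gamma\Big)\Big(1+\frac1{N+1}\Big)^N\le\frac{6A}\gamma.$$

By Cauchy's estimate, the coefficient of $\tau^j$ has modulus at most $6A\gamma^{j-1}$. Hence $|f(1)-f(0)-f'(0)|\le12A\gamma$.

Define the linear matrix polynomial

$$L(x)=x_1V(1,0)+\sum_{j\ge2}x_j\,\partial_jV(1,0).$$

We have shown that $\|V(x)y-L(x)y\|\le12A\gamma$ on

$$\Omega=\{(x,y)\mid x_1=1,\ \|x'\|\le1,\ \|y\|=1\}.$$

Since $N\delta^2\le\gamma^2$, we also have $\|V(x)y\|^2=F+O(\gamma)$ on $\Omega$. Therefore

$$\sup_\Omega\big|F-\|L(x)y\|^2\big|\le A'\gamma,$$

where $A'$ depends only on $F$. The supremum of the absolute value over $\Omega$ is a norm on bi-quadratic forms. In this norm, $F$ has positive distance from the closed s.o.s cone. So the last inequality is impossible once $\gamma$ is small enough, independently of $N$. □

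**Theorem 4.3.** *There is $c>0$ with the following property. For every $N\ge0$, some bi-quadratic form $B$ of length two, with $m=n=3$ and $\|B\|\le1$, satisfies*

$$\lambda_*(B)-\lambda_N(B)\ge\frac c{(N+1)^2}.$$

*Proof.* In (4.1), replace $x_2,x_3$ by $x_2+\varepsilon x_1$, $x_3+\varepsilon x_1$. The three forms in $x$ become

$$x_1^2,\qquad x_2^2+2\varepsilon x_1(x_2-x_3)-\varepsilon^2x_1^2,\qquad x_3^2-2\varepsilon x_1(x_2-x_3)-\varepsilon^2x_1^2.$$

Thus $E$ becomes

$$F=x_1^2\,r_0(y)+(x_2^2+x_3^2)\,r_1(y)+\big(x_2^2-x_3^2+4\varepsilon x_1(x_2-x_3)\big)\,r_2(y)$$

for quadratic forms $r_0,r_1,r_2$. Setting $x=(1,0,0)$ shows that $r_0$ is positive definite. After a linear change of $y$, we have $r_0=\|y\|^2$.

Take $\gamma$ from Lemma 4.2 for this $F$. Let $\delta=\gamma/(N+1)$ and

$$B_\delta=(x_2^2+x_3^2)\big(r_1(y)-\delta^2\|y\|^2\big)+\big(x_2^2-x_3^2+4\varepsilon\delta x_1(x_2-x_3)\big)\,r_2(y).$$

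Then

$$B_\delta+\delta^2\|x\|^2\|y\|^2=\delta^2F\big((x_1,x'/\delta),y\big), \tag{4.3}$$

so $\lambda_*(B_\delta)\ge-\delta^2$.

If $\lambda=-(1+\gamma)\delta^2$ were feasible in (1.3), replacing $x'$ by $\delta x'$ would make (4.2) s.o.s. Hence

$$\lambda_*(B_\delta)-\lambda_N(B_\delta)\ge\gamma\delta^2=\frac{\gamma^3}{(N+1)^2}.$$

By Corollary 3.2, the length of $B_\delta$ is exactly two. Finally, $\|B_\delta\|$ is bounded for $0<\delta\le1$, and dividing by this bound proves the theorem. □

For length three, we combine Lemma 4.2 with the classical device of adding an unused variable; see the discussion of bad points in [13].

**Theorem 4.4.** *Let $m=4$, $n=3$ and $B(x,y)=E((x_2,x_3,x_4),y)$. Then $B$ has length three, $\lambda_*(B)=0$, and there is $c>0$ such that $\lambda_N(B)\le-c/(N+1)^2$ for all $N\ge0$.*

*Proof.* By Theorem 4.1, $B$ is nonnegative, has length three and is not s.o.s. It vanishes at $x=(1,0,0,0)$, so $\lambda_*(B)=0$.

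Take $\gamma$ and $\delta$ from Lemma 4.2 for $F=B$. Replacing $x'$ by $\delta x'$ turns $\|x\|^{2N}(B+\gamma\delta^2\|x\|^2\|y\|^2)$ into $\delta^2$ times (4.2). Hence $\lambda_N(B)<-\gamma^3/(N+1)^2$. □

By (1.4), the order $N^{-2}$ is optimal in both theorems. Theorem 4.4 also shows that Theorem 3.1 fails for four terms: add to $B$ the term $p_0q_0$ with $p_0=\|x\|^2$ and $q_0=0$.

**Remark 4.5.** In fixed dimension, the exponent in [9, Theorem 3.7] is linear in

$$\kappa(K)=\max_{\|y\|=1}\frac{\max_{\|x\|=1}y^TK(x)y}{\min_{\|x\|=1}y^TK(x)y}.$$

Write (4.3) as $y^TK(x)y$. This form lies between fixed positive multiples of $(\delta^2x_1^2+\|x'\|^2)\|y\|^2$, so $\kappa(K)$ has order $(N+1)^2$. Yet $\|x\|^{2N}K(x)$ is not s.o.s. An exponent of order $\sqrt{\kappa(K)}$ is thus necessary in the worst case, even for $3\times3$ forms of length three.

**Remark 4.6.** Theorem 3.1 applies to Hermitian forms after separating real and imaginary parts. Consider an operator $I\otimes D_0+A_1\otimes D_1+A_2\otimes D_2$ with Hermitian factors. By the duality in [8, Theorem 3], the Doherty–Parrilo–Spedalieri hierarchy [7], with extensions of the first system, finds its minimum over separable states exactly at a finite level.

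## 5. Conclusions

For the bounds (1.3), length one guarantees exactness at level zero. Length two guarantees exactness at a finite level, which cannot be bounded in terms of the dimensions. Length three no longer guarantees finite convergence.

Two questions remain open. The proof of Theorem 3.1 gives no explicit bound for $N$ in terms of the coefficients, and it would be useful to have one. Also, Theorem 4.3 concerns multipliers in $x$ alone. We do not know whether one fixed power of $\|x\|^2\|y\|^2$ suffices for all problems of length two.
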